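# Two-Layer ReLU Networks Withstand Joint Input Poisoning and Constant-Rate Label Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass stochastic gradient descent (SGD) on two-layer ReLU networks trained on $n$ poisoned examples, when the clean data have neural tangent margin $\gamma$. Wang, Mianjy and Arora (2021) showed that logistic SGD at width $\tilde\Omega(\gamma^{-8})$ tolerates either small input perturbations or label flips of rate $\tilde O(1/(\gamma\sqrt n))$. We analyze a variant of SGD, tuned to $\gamma$, that shuffles the data, corrects the loss for noise, and projects each neuron onto a small ball around its initial value. It tolerates both attacks at once, for every flip rate $\beta<1/2$ and every width $\tilde\Omega(\gamma^{-4})$. Its clean test error, averaged over the iterates, is

$$\frac1{1-2\beta}\,\tilde O\Big(\frac{\sqrt\beta}{\gamma\sqrt n}+\frac1{\gamma^2n}+\frac S{\gamma n}\Big),$$

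where $S$ sums the parts of the perturbation lengths that exceed $\gamma/50$. The adversary may see the whole clean sample, but not the shuffle or the outcomes of the flips. At width $\tilde\Omega(d\gamma^{-4})$, in input dimension $d$, it may also see the initialization. For $\beta$ bounded away from $1/2$, the term $S/(\gamma n)$ and the radius of order $\gamma$ are optimal among all learners. We also show that logistic SGD must be modified: for $200\gamma\le\beta\le1/4$ and step size at most $1$, it can have constant error at every width, for all sufficiently long runs.

## 1. Introduction

A data poisoning attack alters the training set so that the learned model fails on clean data. Wang, Mianjy and Arora (2021), cited below as WMA, proved guarantees against such attacks for two-layer ReLU networks trained by SGD on the logistic loss. Their Theorems 3.1–3.3 cover three separate regimes:

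- **A:** input perturbations with a small total size;
- **B:** very small perturbations of every input;
- **C:** random label flips.

In each regime the attack must be weak. In particular, the flip rate must vanish as $n$ grows. Their proofs also need the perturbations to be independent of the initialization, and each iterate to be independent of the next clean example. The second requirement excludes an adversary who studies the entire training set.

We keep their network, initialization, margin assumption and error measure, and we modify the SGD step. Our contributions are as follows.

1. One bound covers all three regimes and their combinations, against an adversary who sees the entire clean sample (Theorem 3.1). At a larger width, it also covers an adversary who knows the initialization and perturbs the test point.
2. The flip rate need not be known. One can select among about $\sqrt n$ parallel runs, with no validation set (Theorem 3.2).
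3. No analysis of logistic SGD with step size at most $1$ can give such a guarantee (Theorem 3.3). No learner can improve the order of the perturbation term (Theorem 3.4).

The table compares the guarantees, omitting logarithms and factors of $1/(1-2\beta)$.

| | WMA, logistic SGD | This paper, Algorithm 1 |
|---|---|---|
| Width | $\gtrsim\gamma^{-8}$, with an upper limit in regime A | $\gtrsim\gamma^{-4}$, no upper limit |
| Regime A | each $\lesssim\gamma/\sqrt d$, total $\lesssim\gamma^2\sqrt n$; error $1/(\gamma^2\sqrt n)$ | any sizes; error $1/(\gamma^2n)+S/(\gamma n)$ |
| Regime B | each $\lesssim1/\sqrt{md}$ at width $m$; error $1/(\gamma^2n)$ | each $\le\gamma/50$; error $1/(\gamma^2n)$ |
| Regime C | $\beta\lesssim1/(\gamma\sqrt n)$; error $1/(\gamma^2\sqrt n)$ | any $\beta<1/2$; error $\sqrt\beta/(\gamma\sqrt n)+1/(\gamma^2n)$ |
| Joint attacks | not covered | covered |

### 1.1. Related work

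**Tangent margins.** The margin assumption comes from Nitanda et al. (2019) and Ji and Telgarsky (2020). We use Ji and Telgarsky's comparator and their regret argument based on homogeneity. On clean data, width $\tilde O(\gamma^{-2})$ has been obtained with a coupled initialization (Munteanu et al., 2022) and with both layers trained (Telgarsky, 2022). Cayci et al. (2021) used neuron-wise projection around the initialization to reduce the width in temporal difference learning. We borrow this projection.

**Networks and noisy labels.** Hu et al. (2020) treat random flips for regularized networks in the very wide kernel limit. Frei et al. (2021) allow adversarial labels and any width, but compare only with halfspaces. Ji et al. (2021) prove consistency with a width that grows polynomially as the target error shrinks. These works do not treat perturbed inputs.

**Halfspaces and noisy labels.** Noise-corrected perceptrons go back to Bylander (1994), and Montasser et al. (2020) use a margin version. Diakonikolas et al. (2023) obtain our dependence on $\beta$, $\gamma$ and $n$ for halfspaces with random flips. Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) handle Massart noise by weighting each example by its inverse margin. Our loss is a margin version of their update.

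These linear results do not give our theorem, even for a linearized network. The tangent feature map is only $1/2$-Hölder (Bietti and Mairal, 2019), so a feature-space margin $\gamma$ directly protects only an input radius of order $\gamma^2$. The projection is what lets us reach radius $\gamma$.

Theorem 3.3 adapts the idea behind Long and Servedio's (2010) counterexample for convex losses to the SGD trajectory of a nonlinear network.

## 2. Problem setup

**Network and data.** The network is

$$f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\sigma(\langle w_s,x\rangle),\qquad \sigma(t)=\max\{t,0\}.$$

The signs $a_s$ are uniform and stay fixed. The rows of $W_0$ are $w_{s,0}\sim\mathcal N(0,I_d)$, and all these variables are independent. Let $\nabla f(x;W)$ be the matrix with rows $m^{-1/2}a_s\mathbb 1[\langle w_s,x\rangle>0]\,x$. Then $\|\nabla f(x;W)\|_F\le\|x\|$ and $\langle\nabla f(x;W),W\rangle=f(x;W)$.

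The clean examples $(x_j,y_j)_{j=1}^n$ are i.i.d. from a distribution $\mathcal D$ on $\mathbb S^{d-1}\times\{\pm1\}$, independently of the initialization.

**Assumption 1.** There are $\gamma\in(0,1]$ and a measurable map $\bar v:\mathbb R^d\to\mathbb R^d$ with $\|\bar v(w)\|\le1$ for all $w$, such that for $\mathcal D$-almost every $(x,y)$,

$$y\,\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\langle\bar v(w),x\rangle\,\mathbb 1[\langle w,x\rangle>0]\big]\ge\gamma .$$

The test error and the robust test error are

$$L(W)=\mathbb P_{\mathcal D}\big(yf(x;W)\le0\big),\qquad L^+(W)=\mathbb P_{\mathcal D}\big(\exists\,\|\Delta\|\le\gamma/50:\ yf(x+\Delta;W)\le0\big).$$

**Attacks.** The adversary sees $\mathcal D$ and the whole clean sample. For each $j$ it chooses a perturbation $\Delta_j\in\mathbb R^d$ and a flip probability $\beta_j\in[0,1]$. We call it *black-box* if these choices are independent of the initialization, and *white-box* if they may depend on it.

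After these choices, independent coins $\xi_j\sim\mathrm{Bernoulli}(\beta_j)$ are tossed. The learner receives $\tilde x_j=x_j+\Delta_j$ and $\tilde y_j=(1-2\xi_j)y_j$. Relative to a nominal rate $\beta\in[0,1/2)$, we measure the attack by

$$S=\sum_j\Big(\min\{\|\Delta_j\|,1\}-\frac\gamma{50}\Big)_+,\qquad K_+=\sum_j(\beta_j-\beta)_+,\qquad K_-=\sum_j(\beta-\beta_j)_+ .$$

Regimes A and B have $\beta_j=\beta=0$. Regime C has $\Delta_j=0$ and $\beta_j=\beta$. Replacing one example by an arbitrary one adds at most $1$ to each budget.

**Algorithm.** Define

$$r=\frac\gamma{100},\qquad\lambda=r\sqrt m,\qquad\tau=\frac{\gamma\lambda}2,\qquad\alpha=\min\Big\{\frac12,\frac1{\gamma\sqrt{\beta n}}\Big\},\qquad\eta=\alpha\tau,$$

with $\alpha=1/2$ when $\beta=0$. Let $\mathcal W=\{W:\|w_s-w_{s,0}\|\le r\text{ for all }s\}$, and let $\mathcal P_{\mathcal W}$ be the Euclidean projection onto $\mathcal W$. The loss and its negative derivative are

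$$\ell_\beta(z)=\begin{cases}-\frac12-\beta\ln z,&z>1,\\ -z/2,&|z|\le1,\\ \frac12+(1-\beta)\ln|z|,&z<-1,\end{cases}\qquad \psi(z)=\begin{cases}\beta/z,&z>1,\\ 1/2,&|z|\le1,\\ (1-\beta)/|z|,&z<-1.\end{cases}$$

> **Algorithm 1** (projected SGD on $\tau\ell_\beta(\tilde yf/\tau)$)
>
> 1. Set $\hat x_j=\tilde x_j/\|\tilde x_j\|$, using a fixed unit vector if $\tilde x_j=0$.
> 2. Draw an independent, uniformly random order $j_0,\dots,j_{n-1}$.
> 3. For $i=0,\dots,n-1$, with $j=j_i$, set
> $$W_{i+1}=\mathcal P_{\mathcal W}\Big(W_i+\eta\,\psi\big(\tilde y_jf(\hat x_j;W_i)/\tau\big)\,\tilde y_j\nabla f(\hat x_j;W_i)\Big).$$

The algorithm does not use $S$ or $K_\pm$. By the triangle inequality,

$$\|\hat x_j-x_j\|\le2\min\{\|\Delta_j\|,1\}.\tag{1}$$

## 3. Main results

**Theorem 3.1 (Regimes A, B and C jointly).** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and let $n\ge2$, $\delta\in(0,1/2)$ and $\beta\in[0,1/2)$. Put $\Lambda=\ln(n/\delta)$. Suppose that either*

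*(a) the adversary is black-box and $m\ge C\Lambda/\gamma^4$, or*

*(b) the adversary is white-box and $m\ge C(d+\Lambda)/\gamma^4$.*

*Then, with probability at least $1-\delta$, the iterates of Algorithm 1 satisfy*

$$\frac1n\sum_{i<n}L(W_i)\le\frac C{1-2\beta}\left[\frac{\sqrt{\beta\Lambda}}{\gamma\sqrt n}+\frac{\Lambda^2}{\gamma^2n}+\frac{S+K_+}{\gamma n}+\frac{K_-}n\right].\tag{2}$$

*In case (b), the bound also holds with $L^+$ in place of $L$.*

**Clean-label attacks.** Every perturbation permitted in WMA's Theorems 3.1 and 3.2 is shorter than $\gamma/100$. All their attacks therefore have $S=0$, and (2) gives error $\tilde O(1/(\gamma^2n))$. Beyond that radius, error $O(\epsilon)$ is compatible with a budget $S=\epsilon\gamma n$, which is linear in $n$.

**Label flips.** For any fixed flip rate $\beta<1/2$, the error tends to zero at a width logarithmic in $n$. This remains true when every input is also moved by $\gamma/50$. If the adversary may choose any $\beta_j\le\beta$, as in Massart noise, the extra error is $O(\beta/(1-2\beta))$, with no factor $1/\gamma$.

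**Backdoors.** In case (b), the bound on $L^+$ also covers test-time triggers of length at most $\gamma/50$.

To remove the need to know $\beta$, let $\chi(z)$ equal $0$, $1/2$ and $1$ for $z>1$, $|z|\le1$ and $z<-1$, respectively.

**Theorem 3.2 (Unknown flip rate).** *Assume (a) or (b), with $n$, $\delta$ and Assumption 1 as in Theorem 3.1. Run Algorithm 1 with each parameter $k^2/n<1/2$, $k=0,1,\dots$, using the same initialization and order. Select a run that minimizes*

$$Z=\sum_{i<n}\chi\big(\tilde y_{j_i}f(\hat x_{j_i};W_i)/\tau\big).$$

*With probability at least $1-\delta$, the selected run satisfies (2) for all $\beta\in[0,1/2)$ simultaneously. In case (b), it does so with $L^+$ in place of $L$.*

The next result concerns WMA's algorithm, which is unprojected SGD on the logistic loss. It shows that their Theorem 3.3 cannot be extended to constant flip rates for all margins.

**Theorem 3.3 (Logistic SGD fails).** *Let $0<200\gamma\le\beta\le1/4$. There is a distribution on $\mathbb S^1\times\{\pm1\}$ satisfying Assumption 1 with margin $\gamma$ for which the following holds. Let labels be flipped independently with probability $\beta$, and let the inputs be unperturbed. For every width $m$, step size $\eta\in(0,1]$ and $n$ with $\eta n\ge\max\{m,10^5\}$, one-pass logistic SGD satisfies*

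$$\mathbb E\,\frac1n\sum_{i<n}L(W_i)\ge\frac1{128}.$$

This includes WMA's step size $\eta=1/\sqrt n$ at polylogarithmic width, for all large $n$. Our last result applies to every learner.

**Theorem 3.4 (Optimality in the perturbations).** *Let $d\ge3$, $\gamma\le1/4$, $\beta\in[0,1/2)$ and $0<S_0\le6\gamma n$. For every learner, possibly randomized, there are a distribution satisfying Assumption 1 with margin $\gamma$ and a black-box attack with*

$$\beta_j=\beta,\qquad\|\Delta_j\|\le3\gamma,\qquad\sum_j\|\Delta_j\|\le S_0,$$

*such that the expected test error is at least $S_0/(24\gamma n)$.*

Taking $S_0=6\gamma n$ shows that the free radius $\gamma/50$ cannot be raised to $3\gamma$.

## 4. Proof sketch

The proof of Theorem 3.1 has three steps.

First, the projection controls how networks respond to input perturbations. Moving an input by $t$ changes the activation of an $O(t+r)$ fraction of the neurons, and each neuron has moved by at most $r$. Up to a small fraction of $\tau$, every network in $\mathcal W$ is therefore $O(\lambda)$-Lipschitz at the relevant points. The comparator has margin about $2\tau=\gamma\lambda$, so perturbations up to a small multiple of $\gamma$ are harmless. The width is needed to make $\tau$, which is of order $\gamma^2\sqrt m$, dominate the initial output.

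Second, the loss cancels the flips. If $z$ is the margin under the true label in units of $\tau$, the coefficient of the update is exactly

$$\frac{(1-2\beta)\chi(z)+\beta-\xi}{\max\{1,|z|\}}.$$

Flips at the nominal rate thus contribute only a martingale. A regret bound then limits the number of steps with $z\le1$.

Third, we pass to the test error. An iterate may depend on future examples through the adversary, so the usual online-to-batch argument is unavailable. However, the next example is uniform among the unused ones, and the unused clean examples form an i.i.d. sample. A margin bound that is uniform over $\mathcal W$ applies to that sample. Shamir (2016) uses a related idea for SGD without replacement.

## 5. Discussion

The positive results concern a modified SGD that needs a lower bound on $\gamma$. As in WMA, they bound the average error of the iterates. They do not cover an adversary who reacts to the coins or to the shuffle.

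We have not shown that the width or the label-noise terms in (2) are optimal. There is evidence that efficient learners need the exponent in $n^{-1/2}$. Diakonikolas et al. (2023) prove a statistical query lower bound to this effect for margin halfspaces with flip rate $1/3$. Halfspaces with margin $2\gamma$ satisfy Assumption 1 with a constant map $\bar v$.

## A. Proofs of theorems

We write $\lesssim$ for inequality up to an absolute constant, and note that $\Lambda\ge1$. It suffices to prove Theorems 3.1 and 3.2 with failure probability $O(\delta)$, since rescaling $\delta$ changes only $C$.

Let $\bar U$ have rows $a_s\bar v(w_{s,0})/\sqrt m$. Define

$$\overline W=W_0+\lambda\bar U\in\mathcal W,\qquad h_W(x)=\langle\nabla f(x;W_0),W-W_0\rangle .$$

Every $W\in\mathcal W$ has $\|W-W_0\|_F\le\lambda$. Also $\lambda/\tau=2/\gamma$ and $r\lambda/\tau=0.02$.

Call a unit vector $x$ *regular* if $|f(x;W_0)|\le r\lambda$ and at most $2rm$ neurons have $|\langle w_{s,0},x\rangle|\le r$. Call a pair $(x,x')$ of unit vectors *regular* if $\mathbb 1[\langle w_{s,0},x\rangle>0]\ne\mathbb 1[\langle w_{s,0},x'\rangle>0]$ for at most $(\|x-x'\|/2+r)m$ neurons.

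### A.1. Proof of Theorem 3.1

The first lemma collects what we need from the initialization.

**Lemma A.1.** *Under (a) or (b), with probability $1-O(\delta)$:*

1. *every point $\hat x_j$ and every pair $(x_j,\hat x_j)$ is regular;*
2. *$y_jh_{\overline W}(x_j)\ge\lambda(\gamma-r)$ for every $j$;*
3. *$\mathbb P_{\mathcal D}(x\text{ is not regular})\le1/n$.*

*Under (b), moreover, all unit vectors and all pairs are regular.*

*Proof of Lemma A.1.* Fix unit vectors $x,x'$. For a standard Gaussian $g$,

$$\mathbb E e^{ta_s\sigma(g)}=\mathbb E\cosh(t\sigma(g))\le\mathbb E\cosh(tg)=e^{t^2/2}.$$

Hence $\mathbb P(|f(x;W_0)|>r\lambda)\le2e^{-r^4m/2}$.

A neuron has $|\langle w_{s,0},x\rangle|\le r$ with probability at most $r$. It separates $x$ from $x'$ with probability $\angle(x,x')/\pi\le\|x-x'\|/2$. For a clean example, $yh_{\overline W}(x)/\lambda$ is an average of $m$ i.i.d. variables in $[-1,1]$ with mean at least $\gamma$. By Hoeffding's inequality, each of these three averages deviates by more than $r$ in the harmful direction with probability at most $e^{-r^2m/2}$.

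For large $C$, all these probabilities are at most $\delta/n$. A union bound gives item 2. It also gives item 1 under (a), where the points are independent of the initialization. Fubini's theorem and Markov's inequality give item 3.

Now assume (b). We use the uniform law of large numbers: over a class of VC dimension $v$, empirical frequencies from $m$ samples are within $O(\sqrt{(v+\Lambda)/m})$ of their means, with probability at least $1-e^{-\Lambda}$ (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). Slabs and symmetric differences of two halfspaces have VC dimension $O(d)$. So both counting conditions hold for all $x,x'$.

It remains to bound $f(\cdot;W_0)$ uniformly. Put $\mu=\mathbb E\sigma(g)\le1$ and

$$G=\sup_{\|x\|=1}\Big|\frac1{\sqrt m}\sum_sa_s\big(\sigma(\langle w_{s,0},x\rangle)-\mu\big)\Big|.$$

Condition on $a$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of $2$. With independent uniform signs $a'_s$, they give

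$$\mathbb E[G\mid a]\le\frac4{\sqrt m}\,\mathbb E\Big\|\sum_sa'_sw_{s,0}\Big\|\le4\sqrt d.$$

The function $G$ is $1$-Lipschitz in $W_0$. Apply Gaussian concentration to $G$ and Hoeffding's inequality to $\sum_sa_s$. With probability at least $1-3e^{-\Lambda}$,

$$\sup_{\|x\|=1}|f(x;W_0)|\le4\sqrt d+2\sqrt{2\Lambda}\le r^2\sqrt m=r\lambda.\qquad\square$$

Lemma A.2 compares the network at a perturbed point with its linearization at the clean point.

**Lemma A.2.** *Let $x'$ and $(x,x')$ be regular, with $\|x-x'\|\le2t$. For all $W,W'\in\mathcal W$,*

$$\frac1\tau\big|\langle\nabla f(x';W),W'\rangle-h_{W'}(x)\big|\le0.12+\frac{6t}\gamma .$$

*Proof of Lemma A.2.* A neuron can have different activations at $x'$ under $W$ and $W_0$ only if $|\langle w_{s,0},x'\rangle|\le r$. There are at most $2rm$ such neurons, and each has $|\langle w'_s,x'\rangle|\le2r$. Therefore

$$|\langle\nabla f(x';W)-\nabla f(x';W_0),W'\rangle|\le4r\lambda.$$

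Next, $\langle\nabla f(x';W_0),W'\rangle=f(x';W_0)+h_{W'}(x')$, and $|f(x';W_0)|\le r\lambda$.

Finally, consider $h_{W'}(x')-h_{W'}(x)$. A neuron with the same initial activation at $x$ and $x'$ contributes at most $2tr/\sqrt m$ in absolute value. There are at most $(t+r)m$ other neurons, and each contributes at most $r/\sqrt m$. Thus $|h_{W'}(x')-h_{W'}(x)|\le\lambda(3t+r)$.

The three errors add up to at most $6r\lambda+3t\lambda$. Dividing by $\tau$ gives the claim. $\square$

For step $i$, with $j=j_i$, define

$$z_i=\frac{y_jf(\hat x_j;W_i)}\tau,\qquad M_i=\frac{y_j\langle\nabla f(\hat x_j;W_i),\overline W\rangle}\tau,\qquad u_i=\frac{y_jh_{W_i}(x_j)}\tau .$$

These quantities use the true label. Let

$$\epsilon_i=\frac6\gamma\Big(\min\{\|\Delta_j\|,1\}-\frac\gamma{50}\Big)_+,\qquad H=\sum_{i<n}\chi(z_i),$$

so that $\sum_i\epsilon_i=6S/\gamma$. On the event of Lemma A.1, inequality (1) and Lemma A.2 give

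$$M_i\ge1.98-0.24-\epsilon_i\ge\tfrac32-\epsilon_i,\qquad z_i\le u_i+0.24+\epsilon_i.\tag{3}$$

We also need a bound on the coin fluctuations. Condition on the initialization, the clean sample, the adversary's choices and the order. Put

$$P=\sum_j\beta_j\le\beta n+K_+,\qquad\Phi=\sqrt{2P\Lambda}+\Lambda\le\sqrt{2\beta n\Lambda}+K_++2\Lambda.$$

Let $g_i\in[-1,1]$ be determined by the coins of the steps before $i$. The martingale below has increments bounded by $1$ and total conditional variance at most $P$. Freedman's inequality (Freedman, 1975) gives, with probability at least $1-2\delta/n$,

$$\Big|\sum_{i<n}(\xi_{j_i}-\beta_{j_i})g_i\Big|\le\Phi.\tag{4}$$

The next lemma bounds the number of margin violations.

**Lemma A.3.** *On the event of Lemma A.1, outside a further event of probability $4\delta/n$, the run with parameter $\beta$ satisfies*

$$(1-2\beta)H\lesssim\Gamma(\beta):=\frac1{\gamma^2}+\frac{\sqrt{\beta n\Lambda}+\Lambda+S+K_+}\gamma+K_- .$$

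*Proof of Lemma A.3.* Put $\rho=1-2\beta$ and write $j=j_i$. Before projection, the step is $\eta c_iy_j\nabla f(\hat x_j;W_i)$. Here $c_i=\psi(z_i)$ if $\xi_j=0$, and $c_i=-\psi(-z_i)$ if $\xi_j=1$. Checking the three ranges of $z_i$ gives

$$c_i=\frac{\rho\chi(z_i)+\beta-\xi_j}{\max\{1,|z_i|\}},\qquad c_i^2\le|c_i|\le\rho\chi(z_i)+\beta+\xi_j.\tag{5}$$

By homogeneity, $y_j\langle\nabla f(\hat x_j;W_i),\overline W-W_i\rangle=\tau(M_i-z_i)$. Since $\overline W\in\mathcal W$ and projection is nonexpansive,

$$\|W_{i+1}-\overline W\|_F^2\le\|W_i-\overline W\|_F^2-2\eta\tau c_i(M_i-z_i)+\eta^2c_i^2.$$

Telescope this with $\eta=\alpha\tau$. Using (5), and (4) with $g_i=1$, we get

$$\sum_ic_i(M_i-z_i)\le\frac2{\alpha\gamma^2}+\frac\alpha2\big(\rho H+\beta n+P+\Phi\big).\tag{6}$$

To bound the left side from below, let $A_i=(M_i-z_i)/\max\{1,|z_i|\}$. Then

$$|A_i|\le4/\gamma,\qquad A_i\ge-1-\epsilon_i,\qquad\chi(z_i)A_i\ge\tfrac12\chi(z_i)-\epsilon_i.\tag{7}$$

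The first bound follows from $\|\overline W-W_i\|_F\le2\lambda$. The second follows from $M_i\ge-\epsilon_i$. For the third, (3) gives $A_i\ge\frac12-\epsilon_i$ when $|z_i|\le1$, and $A_i=1+M_i/|z_i|\ge1-\epsilon_i$ when $z_i<-1$.

By (5),

$$c_i(M_i-z_i)=\rho\chi(z_i)A_i+(\beta-\beta_j)A_i+(\beta_j-\xi_j)A_i.$$

The variable $A_i$ depends only on earlier coins. Apply (7) to the first two terms, and (4) with $g_i=\gamma A_i/4$ to the third. This gives

$$\sum_ic_i(M_i-z_i)\ge\frac{\rho H}2-\frac{12S}\gamma-K_--\frac{4(K_++\Phi)}\gamma.\tag{8}$$

Since $\alpha\le1/2$, inequalities (6) and (8) imply

$$\frac{\rho H}4\le\frac2{\alpha\gamma^2}+\frac\alpha2(2\beta n+K_++\Phi)+\frac{12S+4K_++4\Phi}\gamma+K_- .$$

Finally, $2/(\alpha\gamma^2)\le4/\gamma^2+2\sqrt{\beta n}/\gamma$ and $\alpha\beta n\le\sqrt{\beta n}/\gamma$. $\square$

Let $R_i=\{j_i,\dots,j_{n-1}\}$ be the set of indices unused before step $i$. Let $q_i(W)$ be the fraction of $j\in R_i$ with $y_jh_W(x_j)\le\tau/2$. The following is a standard PAC-Bayes margin bound (McAllester, 2003), proved here in the form we need.

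**Lemma A.4.** *With probability at least $1-\delta$, for all $i<n$ and all $W\in\mathcal W$,*

$$\mathbb P_{\mathcal D}\big(yh_W(x)\le\tau/4\big)\le2q_i(W)+\frac3n+\frac{512\gamma^{-2}\ln n+2\Lambda}{n-i}.$$

*Proof of Lemma A.4.* Condition on the initialization and the order, and fix $i$. The $N=n-i$ clean examples indexed by $R_i$ are i.i.d. Put $\zeta=y\nabla f(x;W_0)$, so that $\|\zeta\|_F\le1$.

For a matrix $V'$, let $p(V')$ and $\hat p(V')$ be the population and empirical probabilities of the event $\langle V',\zeta\rangle\le3/8$. For each fixed $V'$,

$$\mathbb E e^{N(p/2-\hat p)}=\big(e^{p/2}(1-(1-e^{-1})p)\big)^N\le1.$$

Take the prior $Q_0=\mathcal N(0,\nu^2I)$ with $\nu^2=1/(128\ln n)$. Apply Markov's inequality to $\mathbb E_{Q_0}e^{N(p/2-\hat p)}$, and then the Donsker–Varadhan inequality. With probability at least $1-\delta/n$, every distribution $Q$ satisfies

$$\mathbb E_Q[p/2-\hat p]\le\big(\mathrm{KL}(Q\,\|\,Q_0)+\Lambda\big)/N.$$

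Choose $Q=\mathcal N(V,\nu^2I)$ with $V=(W-W_0)/\tau$. Since $\|V\|_F\le2/\gamma$, the divergence is at most $256\gamma^{-2}\ln n$. For $V'\sim Q$, each one-sided tail of $\langle V'-V,\zeta\rangle$ beyond $1/8$ has probability at most $1/n$. Hence

$$\mathbb E_Qp\ge\mathbb P_{\mathcal D}(yh_W(x)\le\tau/4)-1/n,\qquad\mathbb E_Q\hat p\le q_i(W)+1/n.$$

Rearranging and taking a union bound over $i$ completes the proof. $\square$

We can now convert margin violations into test error.

**Lemma A.5.** *On the events of Lemmas A.1 and A.4, outside a further event of probability $\delta/n$, a run of Algorithm 1 satisfies*

$$\sum_{i<n}L(W_i)\lesssim H+\frac S\gamma+\frac{\Lambda^2}{\gamma^2}.$$

*Under (b), the same holds for $L^+$.*

*Proof of Lemma A.5.* Condition on the initialization, the clean sample, the adversary's choices and all the coins. Then $W_i$ is determined by $j_0,\dots,j_{i-1}$, and $j_i$ is uniform on $R_i$. So $I_i=\mathbb 1[u_i\le1/2]$ has conditional mean $q_i(W_i)$.

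Since $1-(1-e^{-1})q\le e^{-q/2}$, the process $\exp\big(\sum_{i<k}(q_i(W_i)/2-I_i)\big)$ is a supermartingale. With probability at least $1-\delta/n$,

$$\sum_iq_i(W_i)\le2\sum_iI_i+2\Lambda.$$

If $u_i\le1/2$, then (3) shows that $z_i\le1$ or $\epsilon_i>1/4$. Thus $I_i\le2\chi(z_i)+4\epsilon_i$, and

$$\sum_iq_i(W_i)\le4H+48S/\gamma+2\Lambda.\tag{9}$$

Suppose that $x$ is regular and $yf(x;W)\le0$, with $W\in\mathcal W$. Lemma A.2 with $x'=x$ and $W'=W$ gives $yh_W(x)\le\tau/4$. Therefore

$$L(W)\le1/n+\mathbb P_{\mathcal D}(yh_W(x)\le\tau/4).$$

Under (b), suppose instead that $yf(x+\Delta;W)\le0$ with $\|\Delta\|\le\gamma/50$. Normalizing $x+\Delta$ preserves the sign of $f$. Lemma A.2 with $t=\gamma/50$ then gives $yh_W(x)\le0.24\tau$. So the same bound holds for $L^+(W)$.

Now sum Lemma A.4 over $i$ with $W=W_i$, using (9) and $\sum_{i<n}1/(n-i)\le1+\ln n$. $\square$

*Proof of Theorem 3.1.* Substitute the bound on $H$ from Lemma A.3 into Lemma A.5, and divide by $n$. $\square$

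### A.2. Proof of Theorem 3.2

There are at most $n$ runs, and they share the events of Lemmas A.1 and A.4. By a union bound, with probability $1-O(\delta)$, every run satisfies Lemma A.3, Lemma A.5, and (4) with $g_i=\chi(z_i)$.

Fix any $\beta\in[0,1/2)$, and let $\beta^*$ be the largest grid point not exceeding it. Write $K_\pm^*$ for the budgets relative to $\beta^*$. Since $n(\beta-\beta^*)\le2\sqrt{\beta n}+1$,

$$K_+^*\le K_++2\sqrt{\beta n}+1,\qquad K_-^*\le K_-.$$

Hence $\Gamma(\beta^*)\lesssim\Gamma(\beta)$.

Because $\chi(-z)=1-\chi(z)$, every run has

$$Z=\sum_j\xi_j+\sum_i\chi(z_i)(1-2\xi_{j_i}).$$

Write $1-2\xi_j=(1-2\beta^*)+2(\beta^*-\beta_j)+2(\beta_j-\xi_j)$. By (4),

$$\Big|Z-\sum_j\xi_j-(1-2\beta^*)H\Big|\le2(K_+^*+K_-^*+\Phi).$$

The sum $\sum_j\xi_j$ is common to all runs. Compare the selected run with the run using $\beta^*$, and denote their values of $H$ by $H_{\rm sel}$ and $H^*$. Then

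$$(1-2\beta)H_{\rm sel}\le(1-2\beta^*)H_{\rm sel}\le(1-2\beta^*)H^*+4(K_+^*+K_-^*+\Phi)\lesssim\Gamma(\beta).$$

Lemma A.5 for the selected run finishes the proof. $\square$

### A.3. Proof of Theorem 3.3

Let $g=2\gamma$ and $\omega=\sqrt{1-g^2}$. Let $\zeta$ equal

$$\zeta_1=(1,0),\qquad\zeta_2=(g,\omega),\qquad\zeta_3=(g,-\omega)$$

with probabilities $1/2$, $3/8$ and $1/8$. Draw an independent uniform label $y$, and set $x=y\zeta$. Assumption 1 holds with $\bar v\equiv(1,0)$.

In this proof, let $Q(z)=1/(1+e^z)$, and let $z_i=yf(x;W_i)$ for the clean example $(x,y)$ at step $i$. With $\xi$ the coin of that example, logistic SGD is

$$W_{i+1}=W_i+\eta\,(Q(z_i)-\xi)\,y\nabla f(x;W_i).$$

On a region with a fixed activation pattern, this map is the identity plus a $1/4$-Lipschitz map, so preimages of null sets are null. By induction, $W_i$ has a density. Let $\pi_i(x)$ be the fraction of neurons active at $x$. Almost surely, $\pi_i(\zeta_k)+\pi_i(-\zeta_k)=1$ for each $k$.

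*The margins stay small.* For $\beta\le1/4$ and all $z$, we have $(Q(z)-\beta)z\le\frac12-\beta|z|$. For $z\ge0$ this follows from $zQ(z)\le1/e$, and for $z<0$ from $Q(z)-\beta\ge\beta$. Expand $\|W_{i+1}\|_F^2$, use homogeneity, and sum over $i$. Since $\mathbb E\|W_0\|_F^2=2m$,

$$\mathbb E\|W_n\|_F^2+2\eta\beta\sum_{i<n}\mathbb E|z_i|\le2m+\eta n+\eta^2n\le4\eta n.\tag{10}$$

Let $b_i=\frac1{2\sqrt m}\sum_sa_sw_{s,i}\in\mathbb R^2$, with coordinates $b_i^{(1)}$ and $b_i^{(2)}$. Then

$$f(\zeta;W_i)-f(-\zeta;W_i)=2\langle b_i,\zeta\rangle,\qquad\|b_i\|\le\|W_i\|_F/2.$$

The examples $(\zeta_1,1)$ and $(-\zeta_1,-1)$ each have probability $1/4$, and their margins sum to $2b_i^{(1)}$. So $\mathbb E|z_i|\ge\frac12\mathbb E|b_i^{(1)}|$, and (10) gives

$$\frac1n\sum_{i<n}\mathbb E|b_i^{(1)}|\le\frac4\beta.\tag{11}$$

*Correct classification forces a drift.* The update of $b_i$ is $b_{i+1}-b_i=\frac\eta2(Q(z_i)-\xi)\pi_i(x)\zeta$. Conditionally on the past, the mean of $b_{i+1}^{(2)}-b_i^{(2)}$ is therefore $\frac{\eta\omega}{32}D_i$, where $D_i=3G_2-G_3$ and

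$$G_k=\pi_i(\zeta_k)\,Q\big(f(\zeta_k;W_i)\big)+\pi_i(-\zeta_k)\,Q\big(-f(-\zeta_k;W_i)\big)-\beta.$$

We always have $D_i\ge-1-2\beta\ge-3/2$.

Suppose that all four examples with inputs $\pm\zeta_2,\pm\zeta_3$ have positive margin. These margins sum to $4gb_i^{(1)}$, and $Q$ is $1/4$-Lipschitz. So the four values of $Q$ lie in $[\frac12-g|b_i^{(1)}|,\frac12]$, which gives $D_i\ge\frac12-3g|b_i^{(1)}|$. Otherwise, $L(W_i)\ge1/16$. In both cases,

$$D_i\ge\tfrac12-3g|b_i^{(1)}|-32L(W_i).\tag{12}$$

Since $\mathbb Eb_0=0$, inequality (10) gives

$$\frac{\eta\omega}{32}\sum_{i<n}\mathbb ED_i=\mathbb Eb_n^{(2)}\le\sqrt{\eta n}.$$

Combining this with (11) and (12),

$$\frac{32}n\sum_{i<n}\mathbb EL(W_i)\ge\frac12-\frac{12g}\beta-\frac{32}{\omega\sqrt{\eta n}}\ge0.5-0.12-0.11>\frac14.\qquad\square$$

### A.4. Proof of Theorem 3.4

Put $p=S_0/(6\gamma n)$. For $\theta\in\{\pm1\}$, define $\mathcal D_\theta$ as follows. With probability $1-p$, the example is $(e_3,1)$. Otherwise the example is *rare*: $y$ is uniform and

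$$x=\sqrt{1-9\gamma^2}\,e_1+3\gamma\theta y\,e_2.$$

Assumption 1 holds with $\bar v\equiv(\theta e_2+e_3)/\sqrt2$, which attains margin $3\gamma/(2\sqrt2)\ge\gamma$.

If the sample contains at most $2pn$ rare examples, the adversary deletes their second coordinate. Otherwise it perturbs nothing. Each perturbation has length at most $3\gamma$, and the total length is at most $S_0$. By Markov's inequality, the deletion takes place with probability at least $1/2$.

Couple the two values of $\theta$ by using the same rare indices, labels, coins and learner randomness. When the deletion takes place, the learner receives identical data and returns the same classifier. The two distributions give opposite labels to the two rare inputs, so the two errors of this classifier sum to at least $p$. For one value of $\theta$, the expected error is therefore at least $p/4=S_0/(24\gamma n)$. $\square$

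## References

- Bietti, A. and Mairal, J. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
- Bylander, T. Learning linear threshold functions in the presence of classification noise. COLT, 1994.
- Cayci, S., Satpathi, S., He, N. and Srikant, R. Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391, 2021.
- Chandrasekaran, G., Kontonis, V., Stavropoulos, K. and Tian, K. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024. arXiv:2501.09851.
- Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P. and Zarifis, N. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352, 2023.
- Diakonikolas, I. and Zarifis, N. A near-optimal algorithm for learning margin halfspaces with Massart noise. NeurIPS, 2024.
- Freedman, D. On tail probabilities for martingales. Annals of Probability, 1975.
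- Frei, S., Cao, Y. and Gu, Q. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. ICML, 2021.
- Hu, W., Li, Z. and Yu, D. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.
- Ji, Z., Li, J. and Telgarsky, M. Early-stopped neural networks are consistent. NeurIPS, 2021.
- Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Long, P. and Servedio, R. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.
- McAllester, D. Simplified PAC-Bayesian margin bounds. COLT, 2003.
- Montasser, O., Goel, S., Diakonikolas, I. and Srebro, N. Efficiently learning adversarially robust halfspaces with noise. ICML, 2020.
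- Munteanu, A., Omlor, S., Song, Z. and Woodruff, D. Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML, 2022.
- Nitanda, A., Chinot, G. and Suzuki, T. Gradient descent can learn less over-parameterized two-layer neural networks on classification problems. arXiv:1905.09870, 2019.
- Shamir, O. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.
- Telgarsky, M. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, Y., Mianjy, P. and Arora, R. Robust learning for data poisoning attacks. ICML, PMLR 139:10859–10869, 2021.
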